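# Randomly Permuted Alternating-Direction Contraction Methods with Sweep Complexity Independent of the Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** Correction steps make multi-block alternating direction methods convergent, but the resulting complexity bounds deteriorate with the number $N$ of blocks. We remove this dependence by visiting the blocks in a fresh random order in every sweep. We consider separable convex problems that have a saddle point and whose individual constraint blocks have full column rank. We first prove that two exact random sweeps achieve, in expectation, an absolute fraction of the decrease promised by a joint proximal step on the augmented Lagrangian. One sweep does not suffice. We then give two proximal contraction methods, one of which allows any fixed relative accuracy in the subproblems. Both converge almost surely. After one exact initial sweep, both have expected ergodic error $O(1/T)$ after an expected number $T$ of sweeps, with a large constant that is independent of $N$. Among linear-span methods this order is optimal, and every deterministic method loses a factor of order $\sqrt N$ when $T\ge N$.

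**Keywords** Alternating direction method of multipliers · Contraction method · Random permutation · Block coordinate descent · Complexity

## 1 Introduction

The alternating direction method of multipliers (ADMM) [2] minimizes an augmented Lagrangian one block at a time. With three or more blocks it can diverge [3]. Gu, He and Yang [1], building on [4], showed that a correction after each sweep restores convergence and gives an ergodic $O(1/T)$ rate, even with inexact subproblems.

Their constant grows with the number $N$ of blocks, and this leaves a basic question open. Every $N$-block problem can be rewritten as a two-block problem whose $N$ subproblems are solved in parallel. Does sweeping through the blocks sequentially gain anything in the worst case?

We show that the answer depends on the order of the blocks. Let $\rho$ and $R$ bound a dual and a primal solution, in the sense of Sect. 6. Under the standing assumptions of Sect. 2 (convexity, a saddle point, and full column rank of each block), we prove the following.

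1. Two exact sweeps in independent random orders achieve, in expectation, at least $1/100$ of the decrease promised by a proximal step on all blocks jointly (Theorem 4.1). No smoothness or strong convexity is needed. Hence, for a quadratic plus a separable convex function, randomly permuted coordinate minimization satisfies the standard bounds for independent sampling, up to an absolute constant.
2. Two proximal contraction methods built on random sweeps converge almost surely. After one exact initial sweep, they have expected error $O(\rho R/T)$ after an expected number $T$ of sweeps, uniformly in $N$ (Theorems 5.2 and 6.1).
3. Among linear-span methods, the worst-case error is $\Omega(\rho R/T)$ with randomization. Without randomization it is $\Omega(\sqrt N\rho R/T)$ for $T\ge N$ (Theorem 6.2).

Section 2 reviews earlier work and two probabilistic tools. Section 3 defines the methods, and Sect. 4 estimates the progress made by random sweeps. Convergence and complexity are treated in Sects. 5 and 6, and Sect. 7 concludes.

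## 2 Preliminaries

For $N\ge2$, consider

$$\min\Big\{\theta(x):=\sum_{i=1}^N\theta_i(x_i)\ \Big|\ c(x):=\sum_{i=1}^NA_ix_i-b=0,\ \ x\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_N\Big\}.\tag{1}$$

Throughout, $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i$ is nonempty, closed and convex, and each $A_i\in\mathbb R^{m\times n_i}$ has full column rank. No rank condition is imposed on $(A_1,\dots,A_N)$. We assume that there is a saddle point $(x^*,\lambda^*)$, that is, $x^*\in\mathcal X$, $c(x^*)=0$, and

$$\mathcal G(x):=\theta(x)-\theta(x^*)-\langle\lambda^*,c(x)\rangle\ge0\qquad\forall x\in\mathcal X.\tag{2}$$

For a positive definite matrix $H$, the augmented Lagrangian is

$$\mathcal L_A(x,\lambda)=\theta(x)-\langle\lambda,c(x)\rangle+\tfrac12\|c(x)\|_H^2.$$

Replacing $A_i,b,\lambda$ by $H^{1/2}A_i,H^{1/2}b,H^{-1/2}\lambda$, we take $H=I$ unless stated otherwise. We write

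$$D=\operatorname{diag}(A_1^TA_1,\dots,A_N^TA_N),\qquad\|x\|_D^2=\sum_i\|A_ix_i\|^2.$$

The methods of [1, 4] sweep through the blocks in a fixed order and then take a corrected step. The complexity bound in [1] is inversely proportional to a lower bound on the step length. That lower bound is of order $N^{-2}$ when all the matrices involved are identities. Fixed orders are known to be slow on certain quadratic problems [7], also when combined with Gaussian back substitution [6] or symmetrization; see [8]. The parallel two-block reformulation has $N$ copies of the multiplier, so the two-block estimate [5] gives it the rate $O(\sqrt N\rho R/T)$.

If the blocks are sampled independently, with replacement, then bounds per $N$ updates that do not depend on $N$ are known, both for coordinate descent [9] and for primal-dual methods [10, 11]. These proofs use the independence of the next block from the current iterate, which fails inside a sweep. Explaining the good behavior of random permutations is a long-standing problem [12].

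For randomly permuted ADMM, convergence of the *expected iterate* has been proved for linear systems and quadratic problems [13, 14]. For randomly permuted coordinate descent, there are sharp results for special Hessians [15, 16]. The bound of [17] covers general positive semidefinite systems, but it involves the largest eigenvalue of the normalized Hessian, which can equal $N$. Repeated sweeps inside an inexact augmented Lagrangian method are studied for quadratic programs in [18]. We know of no earlier $N$-independent bound for permutation sweeps on the general problem (1).

Several ingredients below are borrowed. The outer iteration is modeled on the proximal method of multipliers [19]. Its correction uses randomized truncation [20], which was applied to proximal points in [21, 22]. Comparing a run with one in which a sample is changed is the idea of algorithmic stability [23], used for random orders in [24]. The comparison of unvisited blocks with the whole population follows [25]. The lower bounds adapt the chain constructions of [26]. The main new ingredients are the sweep estimates of Sect. 4.

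We need two probabilistic facts. The first is the Efron–Stein inequality [27, Theorem 3.1], applied coordinatewise.

**Lemma 2.1** *Let $Z$ be a square-integrable vector function of independent random variables $t_1,\dots,t_N$. Let $Z_i$ be any square-integrable function of the variables other than $t_i$. Then $\mathbb E\|Z-\mathbb EZ\|^2\le\sum_i\mathbb E\|Z-Z_i\|^2$.*

**Lemma 2.2** *Let $u_1,\dots,u_N$ be vectors with sum $U$, and let $\pi$ be a uniform random permutation. For $0\le j<N$, define $M_j$ by*

$$N\,\mathbb E[u_{\pi(j+1)}\mid\pi(1),\dots,\pi(j)]=U+M_j.$$

*Then*

$$\mathbb E\|M_j\|^2\le\frac{Nj}{(N-1)(N-j)}\sum_i\|u_i\|^2.$$

*Proof* Put $\tilde u_i=u_i-U/N$. Then $M_j=-\frac N{N-j}\sum_{l\le j}\tilde u_{\pi(l)}$. Since $\sum_i\tilde u_i=0$, expanding the square gives

$$\mathbb E\Big\|\sum_{l\le j}\tilde u_{\pi(l)}\Big\|^2=\frac{j(N-j)}{N(N-1)}\sum_i\|\tilde u_i\|^2.$$

Finally, $\sum_i\|\tilde u_i\|^2\le\sum_i\|u_i\|^2$. □

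## 3 Two Randomly Permuted Contraction Methods

Both methods maintain a point $x^k\in\mathcal X$, a center $z^k$ and a multiplier $\lambda^k$. Iteration $k$ sweeps over

$$\Phi_k(x)=\mathcal L_A(x,\lambda^k)+\tfrac12\|x-z^k\|_D^2.\tag{3}$$

Unlike [1], we use a proximal term. It does not change the type of the block subproblem, which is to minimize $\theta_i(y)+\|A_iy-v\|^2$ over $y\in\mathcal X_i$ for some vector $v$.

### 3.1 Sweeps and Search Direction

Up to constants, both $\mathcal L_A(\cdot,\lambda)$ and $\Phi_k$ have the form

$$\Phi(x)=\sum_{i=1}^Nf_i(x_i)+\tfrac12\|r(x)\|^2,\qquad r(x)=\sum_{i=1}^NA_ix_i-v,\tag{4}$$

with convex $f_i:\mathbb R^{n_i}\to\mathbb R$.

A *random sweep* updates every block once, in a uniformly random order drawn independently of the past. It is *exact* if each update minimizes $\Phi$ over its block. For $\eta\in(0,1]$, it is *$\eta$-inexact* if each update stays in $\mathcal X_i$ and achieves at least $\eta$ times the decrease that exact minimization would achieve. The inexact solver may be any measurable rule based on the computation so far. It does not see future block choices or the number $\tau$ below.

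Fix an integer $\ell\ge1$. The two methods differ only in what they call a *round*.

- **Method I.** A round consists of $2\ell$ exact random sweeps. Put $\kappa=(199/200)^\ell$.
- **Method II.** A round consists of $\ell$ safeguarded $\eta$-inexact random sweeps. Put $\kappa=(1-\eta/24)^\ell$.

The safeguard works as follows. Let $x^{(0)},\dots,x^{(N)}$ be the points of the sweep, and let $j$ maximize $\|r(x^{(j)})-r(x^{(0)})\|$. Return whichever of $x^{(N)}$ and $\frac12(x^{(0)}+x^{(j)})$ has the smaller value of $\Phi$.

*Remark 3.1* Suppose that $A_i^TA_i\succeq I$. Then the criterion of [1], applied to (3), gives $\eta=3/4$. To see this, let $\psi$ be the block objective, including the indicator of $\mathcal X_i$, and put $w=\|A_i(x_i-\tilde x_i)\|$. The criterion requires $-\xi\in\partial\psi(\tilde x_i)$, $\|\xi\|\le w$ and $|\langle\xi,x_i-\tilde x_i\rangle|\le w^2/4$. From

$$\psi(y)\ge\psi(\tilde x_i)-\langle\xi,y-\tilde x_i\rangle+\|A_i(y-\tilde x_i)\|^2$$

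we get $\psi(x_i)-\psi(\tilde x_i)\ge3w^2/4$ and $\psi(\tilde x_i)-\min\psi\le w^2/4$.

In iteration $k$, draw an independent integer $\tau\ge1$ with

$$\mathbb P(\tau=l)=\nu_l:=\frac4{l(l+1)(l+2)},\qquad\text{so that }\ \mathbb E\tau=2.$$

Starting from $x^{k,0}=x^k$, perform $\tau$ rounds on $\Phi_k$, obtaining $x^{k,1},\dots,x^{k,\tau}$. Set

$$x^{k+1}=x^{k,\tau},\qquad\tilde z^k=x^k+\frac{x^{k,\tau}-x^{k,\tau-1}}{\nu_\tau}.\tag{5}$$

### 3.2 The Step Length

The center and the multiplier are corrected by

$$z^{k+1}=z^k-\alpha(z^k-\tilde z^k),\qquad\lambda^{k+1}=\lambda^k-\alpha\,c(x^{k+1}),\tag{6}$$

where

$$\alpha=\frac{1-\sqrt\kappa}{4+V},\qquad V=\frac{12}{(1-\kappa)^4}.\tag{7}$$

The step length depends neither on $N$ nor on the problem data. On average, an iteration takes $4\ell$ sweeps in Method I and $2\ell$ sweeps in Method II.

The constants are conservative. The choice $\ell=1$ is allowed but makes $\alpha$ extremely small. Method II with $\eta=3/4$ and $\ell=64$ has $\alpha\approx0.025$.

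## 4 Rationale of the Random Sweeps

In this section, $\Phi$ is any function of the form (4), and $x\in\mathcal X$ is the starting point of a sweep. For $s\in\mathbb R^m$ and $y\in\mathcal X_i$, define

$$Q_i(s,y)=f_i(x_i)-f_i(y)-\langle s,A_i(y-x_i)\rangle-\tfrac12\|A_i(y-x_i)\|^2.$$

Let $y_i(s)$ maximize $Q_i(s,\cdot)$ over $\mathcal X_i$, and put

$$e_i(s)=Q_i(s,y_i(s)),\qquad\Delta_i(s)=A_i(y_i(s)-x_i),\qquad J_i(s)=s+\Delta_i(s).$$

If block $i$ is reached when the residual $r$ equals $s$, then an exact update decreases $\Phi$ by $e_i(s)$ and moves the residual to $J_i(s)$. Completing squares shows that $e:=\sum_ie_i$ satisfies

$$e(s)=\max_{y\in\mathcal X}\Big\{\Phi(x)-\Phi(y)-\tfrac12\|y-x\|_D^2+\tfrac12\|s-r(y)\|^2\Big\}-\tfrac12\|s-r(x)\|^2.\tag{8}$$

**Lemma 4.1** *Each $e_i$ is convex, and for all $s,p\in\mathbb R^m$:*

(a) $e_i(s)\ge\frac12\|\Delta_i(s)\|^2$;

(b) $\|J_i(s)-J_i(p)\|\le\|s-p\|$;

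(c) $\sqrt{2e_i(p)}\le\sqrt{2e_i(s)}+\|s-p\|$;

(d) $\|J_i(s)-p\|^2\le\|s-p\|^2+2e_i(p)$.

*Proof* The function $e_i$ is a maximum of affine functions, so it is convex. By strong concavity,

$$Q_i(s,y)\le e_i(s)-\tfrac12\|A_i(y-y_i(s))\|^2\qquad\forall y\in\mathcal X_i.$$

Taking $y=x_i$ gives (a). Taking $y=y_i(p)$ gives

$$e_i(p)\le e_i(s)+\langle s-p,\Delta_i(p)\rangle-\tfrac12\|\Delta_i(p)-\Delta_i(s)\|^2.\tag{9}$$

Add (9) to the same inequality with $s$ and $p$ exchanged. The result is

$$\|\Delta_i(p)-\Delta_i(s)\|^2\le\langle s-p,\Delta_i(p)-\Delta_i(s)\rangle,$$

which implies (b). Inequality (9) also yields

$$e_i(p)\le e_i(s)+\langle s-p,\Delta_i(s)\rangle+\tfrac12\|s-p\|^2,$$

and (c) follows from (a). Finally, by (a),

$$e_i(p)\ge Q_i(p,y_i(s))=e_i(s)+\langle s-p,\Delta_i(s)\rangle\ge\tfrac12\|J_i(s)-p\|^2-\tfrac12\|s-p\|^2,$$

which is (d). □

Generate the random order by giving the blocks independent times $t_1,\dots,t_N$, uniform on $(0,1)$. For an exact sweep, let $s_t$ be the residual after all blocks with $t_i\le t$ have been updated, and let $x'$ be the final point. Thus $s_0=r(x)$ and $s_1=r(x')$. Put

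$$h_i=A_i(x_i'-x_i),\qquad d=\mathbb E[\Phi(x)-\Phi(x')].$$

By Lemma 4.1(a),

$$\mathbb E\sum_i\|h_i\|^2\le2d.\tag{10}$$

**Lemma 4.2** *For $0\le t\le t'\le1$, $0<\varepsilon\le1$, and every deterministic $p\in\mathbb R^m$,*

$$\mathbb E\|s_t-\mathbb Es_t\|^2\le2d,\tag{11}$$

$$\frac1\varepsilon\int_0^\varepsilon\mathbb E\,e(s_t)\,dt\le(1+\varepsilon^{-1/2})^2d,\tag{12}$$

$$\mathbb E\|s_{t'}-p\|^2\le\mathbb E\|s_t-p\|^2+2(t'-t)e(p).\tag{13}$$

*Proof* Let $s_t^{-i}$ be the residual in the same sweep with block $i$ skipped. This process does not depend on $t_i$. It agrees with $s_t$ before time $t_i$, and differs from it by $h_i$ at time $t_i$. Afterwards, both processes undergo the same nonexpansive maps. Hence, almost surely,

$$\|s_t-s_t^{-i}\|\le\|h_i\|\qquad\forall t\in[0,1].\tag{14}$$

Lemma 2.1 and (10) now give (11).

The decrease due to block $i$ is $e_i(s^{-i}_{t_i})$. Since $t_i$ is uniform and independent of the process $s^{-i}$,

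$$d=\int_0^1\sum_i\mathbb E\,e_i(s_t^{-i})\,dt.\tag{15}$$

By (14) and Lemma 4.1(c),

$$\sqrt{e_i(s_t)}\le\sqrt{e_i(s_t^{-i})}+\|h_i\|/\sqrt2.$$

Apply Minkowski's inequality with respect to the sum over $i$, the expectation, and the average over $t\in[0,\varepsilon]$. By (15) and (10), the square root of the left side of (12) is at most $\sqrt{d/\varepsilon}+\sqrt d$.

For (13), sum Lemma 4.1(d) over the blocks with $t<t_i\le t'$ and take expectations. □

**Theorem 4.1** *Let $\Phi$ have the form (4), and let $x''$ be obtained from $x\in\mathcal X$ by two exact random sweeps. Then*

$$\mathbb E\,\Phi(x'')\le\frac{99}{100}\,\Phi(x)+\frac1{100}\min_{y\in\mathcal X}\Big\{\Phi(y)+\frac12\|y-x\|_D^2\Big\}.\tag{16}$$

*Proof* Let $e'$ and $s_t'$ denote the function (8) and the residual process for the second sweep, which starts at $x'$. Thus $s_0'=s_1$. Put $d'=\mathbb E[\Phi(x')-\Phi(x'')]$.

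*Step 1: the first sweep ends near a point where $e$ is small.* By (12) with $\varepsilon=1$, there is a time $t_0$ with $\mathbb E\,e(s_{t_0})\le4d$. Let $p=\mathbb Es_{t_0}$. Jensen's inequality, (11) and (13) give

$$e(p)\le4d,\qquad\mathbb E\|s_1-p\|^2\le10d.\tag{17}$$

Put $a=\frac12\|p-s_0\|^2$. By (8),

$$\Phi(x)-\Phi(y)-\tfrac12\|y-x\|_D^2\le4d+a\qquad\forall y\in\mathcal X.\tag{18}$$

It remains to bound $a$ in terms of $d+d'$.

*Step 2: the second sweep leaves $p$ slowly.* Replacing $x_i$ by $x_i'$ in the definition of $Q_i$ gives

$$e_i'(p)=e_i(p-h_i)+f_i(x_i')-f_i(x_i)+\langle p,h_i\rangle-\tfrac12\|h_i\|^2.$$

Sum over $i$, use $\sum_ih_i=s_1-s_0$, and discard nonpositive terms:

$$e'(p)\le\sum_ie_i(p-h_i)+\Phi(x')-\Phi(x)+a.$$

By Lemma 4.1(c), Minkowski's inequality, (10) and (17),

$$\mathbb E\sum_ie_i(p-h_i)\le(2\sqrt d+\sqrt d)^2=9d.$$

Therefore $\mathbb E\,e'(p)\le8d+a$.

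Now apply Lemma 4.2 to the second sweep, conditionally on the first, and take expectations. By (12) with $\varepsilon=1/16$, there is a deterministic $t\le1/16$ such that

$$\mathbb E\,e'(s_t')\le25d'.\tag{19}$$

For this $t$, (13) and (17) give

$$\mathbb E\|s_t'-p\|^2\le10d+\tfrac18(8d+a)=11d+\tfrac a8.\tag{20}$$

*Step 3: near $p$, the function $e'$ is of order $a$.* Choose $y=x$ in formula (8) for $e'$. This gives

$$e'(s_t')\ge\Phi(x')-\Phi(x)-\tfrac12\sum_i\|h_i\|^2+\tfrac12\|s_t'-s_0\|^2-\tfrac12\|s_t'-s_1\|^2.$$

With $X=s_t'-p$ and $Y=s_1-p$, the last two terms equal

$$a+\langle X,p-s_0\rangle+\langle X,Y\rangle-\tfrac12\|Y\|^2\ \ge\ \tfrac34a-\tfrac52\|X\|^2-\|Y\|^2.$$

Take expectations and use (10), (17), (19) and (20):

$$25d'\ge-2d+\tfrac34a-\tfrac52\big(11d+\tfrac a8\big)-10d=\tfrac7{16}a-\tfrac{79}2d.$$

Hence $a\le91d+58d'$, and so $4d+a\le100(d+d')$. Since $d+d'=\Phi(x)-\mathbb E\Phi(x'')$, inequality (18) proves (16). □

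*Remark 4.1* With one sweep, (16) fails for every positive absolute constant in place of $1/100$. For $0<\epsilon<1$, take

$$\Phi(x)=\frac1{1+\epsilon}\sum_i|x_i|^{1+\epsilon}+\frac12\Big(\sum_ix_i-1\Big)^2$$

on $\mathbb R^N$, and start at $x=0$, where $\Phi=1/2$. The choice $y_i=1/N$ shows that the minimum in (16) tends to $0$ as $N\to\infty$.

In any order, the successive steps $h_j>0$ satisfy $h_j^\epsilon=w_j:=1-h_1-\dots-h_j$, so they decrease. Moreover,

$$\sum_jh_j^{1+\epsilon}=\sum_jh_jw_j=\tfrac12\Big(1-w_N^2-\sum_jh_j^2\Big),\qquad\sum_jh_j^2\le h_1.$$

Thus $\Phi(x')\ge(1-h_1)/(2+2\epsilon)$. This bound does not depend on $N$. It tends to $1/2$ as $\epsilon\downarrow0$, because $h_1^\epsilon=1-h_1$.

**Corollary 4.1** *Suppose that $\Phi$ in (4) attains its minimum $\Phi^*$ on $\mathcal X$. Start from a point of $\mathcal X$, and let $G_k$ be the value of $\Phi-\Phi^*$ after $2k$ exact random sweeps.*

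(i) *If $\Phi-\frac\mu2\|\cdot\|_D^2$ is convex for some $\mu>0$, then*

$$\mathbb EG_k\le\Big(1-\frac\mu{100(1+\mu)}\Big)^kG_0.$$

(ii) *Suppose that $G_0\le\mathcal R^2$, and that every point of the initial sublevel set is within $D$-distance $\mathcal R$ of a minimizer. Then $\mathbb EG_k\le200\mathcal R^2/k$ for $k\ge1$.*

*Proof* Let $\bar x$ be a minimizer nearest to $x$, let $G=\Phi(x)-\Phi^*$, and take $y=x+\sigma(\bar x-x)$ in (16).

In case (i), $\sigma=\mu/(1+\mu)$ bounds the minimum in (16) by $\Phi(x)-\sigma G$.

In case (ii), $\sigma=G/\mathcal R^2$ bounds it by $\Phi(x)-G^2/(2\mathcal R^2)$. Jensen's inequality gives $\mathbb EG_{k+1}\le\mathbb EG_k-(\mathbb EG_k)^2/(200\mathcal R^2)$, and taking reciprocals proves the claim. □

These are the usual bounds for independent sampling [9], up to absolute constants. They cover, for example, reshuffled Gauss–Seidel iterations and reshuffled coordinate minimization for the Lasso and for box-constrained convex quadratic programs.

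Inexact updates need not be nonexpansive, so (14) is unavailable for Method II. The proximal term and the safeguard take its place.

**Theorem 4.2** *Suppose that every $f_i-\frac12\|A_i\cdot\|^2$ is convex. Let $x^+$ be obtained from $x\in\mathcal X$ by one safeguarded $\eta$-inexact random sweep. Then*

$$\mathbb E[\Phi(x^+)-\Phi^*]\le(1-\eta/24)\,(\Phi(x)-\Phi^*).$$

*Proof* Let $\bar x$ be the minimizer, and put

$$G=\Phi(x)-\Phi^*,\qquad\bar r=r(\bar x),\qquad u_i=A_i(\bar x_i-x_i),\qquad\phi_i=f_i(x_i)-f_i(\bar x_i).$$

Strong convexity gives $\sum_i\|u_i\|^2\le2G$. Testing $Q_i$ at $y=\frac12(x_i+\bar x_i)$ gives

$$2e_i(s)\ge\phi_i-\langle\bar r,u_i\rangle-\langle s-\bar r,u_i\rangle.$$

Write $s^j=r(x^{(j)})$ and $\omega=\max_j\|s^j-s^0\|$. Use the notation of Lemma 2.2, in which $U=\bar r-s^0$. The index $\pi(j+1)$ is uniformly distributed, and $s^j$ is determined by $\pi(1),\dots,\pi(j)$. Therefore

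$$\begin{aligned}
2N\,\mathbb E\,e_{\pi(j+1)}(s^j)&\ge\sum_i\phi_i-\langle\bar r,U\rangle-\mathbb E\langle s^j-\bar r,U+M_j\rangle\\
&=G+\mathbb E\Big[\tfrac12\|s^j-\bar r\|^2-\tfrac12\|s^j-s^0\|^2-\langle s^j-\bar r,M_j\rangle\Big]\\
&\ge G-\tfrac12\mathbb E\|M_j\|^2-\tfrac12\mathbb E\omega^2.
\end{aligned}$$

If $0\le j\le N/4$, then either $j=0$ or $N\ge4$, and Lemma 2.2 gives $\mathbb E\|M_j\|^2\le G$. There are at least $N/4$ such indices, and no update increases $\Phi$. Hence

$$\mathbb E[\Phi(x)-\Phi(x^{(N)})]\ge\frac\eta{16}\,(G-\mathbb E\omega^2).$$

By convexity of the $f_i$, the midpoint used in the safeguard has value at most $\Phi(x)-\omega^2/8$. Thus $\Gamma:=\mathbb E[\Phi(x)-\Phi(x^+)]$ satisfies both $\Gamma\ge\frac\eta{16}(G-\mathbb E\omega^2)$ and $\Gamma\ge\frac18\mathbb E\omega^2$. It follows that $G\le(16/\eta+8)\Gamma\le24\Gamma/\eta$. □

## 5 Convergence

The results of this section hold for both methods. Let $\mathbb E_k$ denote expectation conditional on the history before iteration $k$. Let $\bar x^k$ minimize $\Phi_k$ over $\mathcal X$, and put

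$$g_k=\Phi_k(x^k)-\Phi_k(\bar x^k),\qquad g_k'=\Phi_k(x^{k+1})-\Phi_k(\bar x^k).$$

The quadratic terms in (3) give

$$\Phi_k(x)-\Phi_k(\bar x^k)\ge\tfrac12\|x-\bar x^k\|_D^2+\tfrac12\|c(x)-c(\bar x^k)\|^2\qquad\forall x\in\mathcal X.\tag{21}$$

**Lemma 5.1** *We have*

$$\mathbb E_kg_k'\le\kappa g_k,\qquad\mathbb E_k\tilde z^k=\bar x^k,\qquad\mathbb E_k\|\tilde z^k-\bar x^k\|_D^2\le Vg_k.$$

*Proof* Imagine the rounds continued indefinitely, independently of $\tau$, and put $G_l=\Phi_k(x^{k,l})-\Phi_k(\bar x^k)$. This sequence is nonincreasing. Corollary 4.1(i) with $\mu=1$, or Theorem 4.2, gives $\mathbb E_kG_l\le\kappa^lg_k$. Since $\tau\ge1$, the first assertion follows.

By (21), $\|x^{k,l}-x^{k,l-1}\|_D^2\le8G_{l-1}$. Therefore

$$\mathbb E_k\|\tilde z^k-x^k\|_D^2=\sum_{l\ge1}\frac{\mathbb E_k\|x^{k,l}-x^{k,l-1}\|_D^2}{\nu_l}\le2g_k\sum_{l\ge1}l(l+1)(l+2)\kappa^{l-1}=Vg_k.$$

Also,

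$$\mathbb E_k\tilde z^k=x^k+\sum_{l\ge1}\mathbb E_k(x^{k,l}-x^{k,l-1})=\bar x^k,$$

where the series converges absolutely. The last assertion follows because a variance is at most the second moment about any fixed point. □

For a saddle point $(x^*,\lambda^*)$, define

$$\Psi_k=\tfrac12\|z^k-x^*\|_D^2+\tfrac12\|\lambda^k-\lambda^*\|^2+g_k,\qquad S_k=\|\bar x^k-z^k\|_D^2+\mathbb E_k\|c(x^{k+1})\|^2.$$

The next theorem is the contraction property. It holds in conditional expectation.

**Theorem 5.1** *For every $k\ge0$,*

$$\mathbb E_k\big[\Psi_{k+1}+\alpha\,\mathcal G(x^{k+1})\big]\le\Psi_k-\tfrac\alpha8S_k-\alpha g_k.\tag{22}$$

*Proof* Write $c^+=c(x^{k+1})$. Applying (21) at $x^*$ and discarding nonnegative terms gives

$$\mathcal G(x^{k+1})-\langle\lambda^k-\lambda^*,c^+\rangle+\tfrac12\|c^+\|^2\le g_k'+\tfrac12\|z^k-x^*\|_D^2-\tfrac12\|\bar x^k-x^*\|_D^2.\tag{23}$$

By (6) and Lemma 5.1,

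$$\|\lambda^{k+1}-\lambda^*\|^2=\|\lambda^k-\lambda^*\|^2-2\alpha\langle\lambda^k-\lambda^*,c^+\rangle+\alpha^2\|c^+\|^2$$

and

$$\mathbb E_k\|z^{k+1}-x^*\|_D^2\le(1-\alpha)\|z^k-x^*\|_D^2+\alpha\|\bar x^k-x^*\|_D^2-\alpha(1-\alpha)\|\bar x^k-z^k\|_D^2+\alpha^2Vg_k.$$

Add half of each of these relations to $\alpha$ times (23), and take $\mathbb E_k$. Since $\alpha\le1/4$,

$$\mathbb E_k\big[\Psi_{k+1}-g_{k+1}+\alpha\,\mathcal G(x^{k+1})\big]\le\Psi_k-g_k-\tfrac\alpha4S_k+\alpha\big(1+\tfrac V8\big)g_k.\tag{24}$$

It remains to estimate $g_{k+1}$. Put $\zeta^2=\|z^{k+1}-z^k\|_D^2+\|\lambda^{k+1}-\lambda^k\|^2$. Lemma 5.1 gives $\mathbb E_k\zeta^2\le\alpha^2(S_k+Vg_k)$. Up to a constant, $\Phi_{k+1}-\Phi_k$ is the affine function

$$L(x)=-\langle\lambda^{k+1}-\lambda^k,c(x)-c(\bar x^k)\rangle-\langle z^{k+1}-z^k,D(x-\bar x^k)\rangle.$$

By (21), $|L(x)|\le\zeta\sqrt{2(\Phi_k(x)-\Phi_k(\bar x^k))}$ on $\mathcal X$. Thus $\Phi_k-\Phi_k(\bar x^k)+L$ is at least $-\zeta^2/2$ on $\mathcal X$, and at most $g_k'+\zeta\sqrt{2g_k'}$ at $x^{k+1}$. Consequently,

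$$g_{k+1}\le\Big(\sqrt{g_k'}+\frac\zeta{\sqrt2}\Big)^2\le\frac{g_k'}{\sqrt\kappa}+\frac{\zeta^2}{2(1-\sqrt\kappa)}.$$

Since $\alpha\le(1-\sqrt\kappa)/4$, this gives

$$\mathbb E_kg_{k+1}\le\sqrt\kappa\,g_k+\tfrac\alpha8(S_k+Vg_k).$$

Add this to (24) and use $1-\sqrt\kappa=\alpha(4+V)$ to obtain (22). □

**Theorem 5.2** *For any $x^0\in\mathcal X$ and any $z^0,\lambda^0$, the sequence $(x^k,\lambda^k)$ converges almost surely to a saddle point of (1).*

*Proof* By (2) and (22), $\sum_k\mathbb E(S_k+g_k)<\infty$. Together with (21), this shows that almost surely

$$g_k\to0,\qquad c(x^k)\to0,\qquad x^k-z^k\to0.$$

Moreover, $\Psi_k$ is a nonnegative supermartingale. Hence $\|z^k-x^*\|_D^2+\|\lambda^k-\lambda^*\|^2$ converges almost surely. Applying this to a countable dense set of saddle points shows that, almost surely, it converges for all saddle points simultaneously.

Fix a sample path with these properties. It is bounded, so $(x^k,\lambda^k)$ has a cluster point $(x^\infty,\lambda^\infty)$, with $x^\infty\in\mathcal X$ and $c(x^\infty)=0$. Passing to the limit in $\Phi_k(x^k)\le\Phi_k(x)+g_k$ gives

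$$\theta(x^\infty)\le\theta(x)-\langle\lambda^\infty,c(x)\rangle+\tfrac12\|c(x)\|^2+\tfrac12\|x-x^\infty\|_D^2\qquad\forall x\in\mathcal X.$$

Replace $x$ by $x^\infty+\epsilon(x-x^\infty)$, use convexity, divide by $\epsilon$, and let $\epsilon\downarrow0$. This shows that $(x^\infty,\lambda^\infty)$ is a saddle point. The distance to it converges and has a subsequence tending to zero, so the whole sequence converges. □

## 6 Complexity

The potential $\Psi_0$ contains the initial gap $g_0$. One exact sweep bounds this gap by distances alone, again without a factor depending on $N$.

**Lemma 6.1** *Let $z^0$ and $\lambda^0$ be arbitrary. Let $x^0$ be the result of one exact random sweep on $\Phi_0$ started at $z^0$, which need not lie in $\mathcal X$. Then*

$$\mathbb E\Psi_0\le\tfrac{25}2\mathcal D^2,\qquad\text{where }\ \mathcal D^2=\|z^0-x^*\|_D^2+\|c(z^0)\|^2+\|\lambda^0-\lambda^*\|^2.$$

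*Proof* Up to a constant, $\Phi_0$ has the form (4) with $r(x)=c(x)-\lambda^0+\lambda^*$ and

$$f_i(y)=\theta_i(y)-\theta_i(x_i^*)-\langle\lambda^*,A_i(y-x_i^*)\rangle+\tfrac12\|A_i(y-z_i^0)\|^2.$$

By (2), $f_i\ge0$ on $\mathcal X_i$. Let $s^j$ be the residual after $j$ updates, and put

$$W_j=\sum_{l\le j}f_{\pi(l)}(x^0_{\pi(l)})+\tfrac12\|s^j\|^2,\qquad W=\max_j\mathbb EW_j.$$

Then $g_0\le W_N$ and $\mathbb E\|s^j\|^2\le2W$.

Put $u_i=A_i(x_i^*-z_i^0)$, $U=\sum_iu_i=-c(z^0)$, and $u^2=\sum_i\|u_i\|^2$. Comparing the update of block $i=\pi(j+1)$ with the choice $x_i^*$ gives

$$W_{j+1}\le W_j+\|u_i\|^2+\langle s^j,u_i\rangle.$$

By Lemma 2.2,

$$\mathbb E\langle s^j,u_{\pi(j+1)}\rangle\le\frac{\sqrt{2W}}N\Big(\|U\|+u\sqrt{\frac N{N-j}}\Big).$$

Summing over $j$ yields

$$W\le\tfrac12\|s^0\|^2+u^2+\sqrt{2W}\,(\|U\|+2u).$$

Therefore $W\le\|s^0\|^2+2u^2+2(\|U\|+2u)^2$. Since $\|s^0\|^2\le2\|U\|^2+2\|\lambda^0-\lambda^*\|^2$ and $(\|U\|+2u)^2\le5(\|U\|^2+u^2)$, we get $W\le12\mathcal D^2$. The remaining terms of $\Psi_0$ contribute at most $\mathcal D^2/2$. □

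For $\rho,R>0$, let $\mathcal P_N(\rho,R)$ be the class of problems (1), in any dimensions, that have a saddle point with

$$\|\lambda^*\|\le\rho,\qquad\sum_i\|A_ix_i^*\|^2+\|b\|^2\le R^2.$$

The error of a point $x\in\mathcal X$ is

$$\operatorname{Err}(x)=|\theta(x)-\theta(x^*)|+\rho\|c(x)\|.$$

Both definitions refer to the original data, before rescaling by $H$.

**Theorem 6.1** *For either method and $K\ge1$, the average $\hat x_K=\frac1K\sum_{k=1}^Kx^k$ satisfies*

$$\mathbb E\,\mathcal G(\hat x_K)\le\frac{\mathbb E\Psi_0}{\alpha K},\qquad\mathbb E\|c(\hat x_K)\|\le\frac{2\sqrt{2\,\mathbb E\Psi_0}}{\alpha K}.\tag{25}$$

*In particular, consider a problem in $\mathcal P_N(\rho,R)$. Take $H=(\rho/R)I$, $z^0=0$, $\lambda^0=0$, and initialize as in Lemma 6.1. Then*

$$\mathbb E\operatorname{Err}(\hat x_K)\le\frac{54\,\rho R}{\alpha K}.\tag{26}$$

*The expected number of sweeps is at most $1+4\ell K$, and $\alpha$ does not depend on $N$.*

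*Proof* Summing (22) gives

$$\mathbb E\Psi_K+\alpha\sum_{k=1}^K\mathbb E\,\mathcal G(x^k)\le\mathbb E\Psi_0.$$

Convexity of $\mathcal G$ proves the first bound in (25). For the second, (6) gives $c(\hat x_K)=(\lambda^0-\lambda^K)/(\alpha K)$, and $\mathbb E\|\lambda^k-\lambda^*\|^2\le2\,\mathbb E\Psi_0$ for $k=0$ and $k=K$.

With the stated choices, the rescaled problem has $\mathcal D^2\le2\rho R$, so $\mathbb E\Psi_0\le25\rho R$. In the original variables, (25) becomes

$$\mathbb E\,\mathcal G(\hat x_K)\le\frac{25\rho R}{\alpha K},\qquad\mathbb E\|c(\hat x_K)\|\le\frac{10\sqrt2\,R}{\alpha K}.$$

Finally, $\operatorname{Err}(x)\le\mathcal G(x)+2\rho\|c(x)\|$. □

We turn to lower bounds. A *block call* chooses $i$, $v$ and $\beta>0$, and returns the minimizer of $\theta_i(y)+\frac\beta2\|A_iy-v\|^2$ over $\mathcal X_i$. An exact sweep costs $N$ calls.

A *linear-span method* knows $A_i$, $b$, $\rho$ and $R$, and learns about $\theta_i$ and $\mathcal X_i$ only through block calls. Each query $v$ must lie in the span of $b$ and the images $A_jy$ of the earlier answers $y$. The same is required of each vector $A_ix_i$ in its output $x\in\mathcal X$. The order of the blocks, the penalties and the step lengths may all be adaptive. Method I, with the choices of Theorem 6.1, belongs to this class.

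**Theorem 6.2** *Let $N\ge4$ and $T\ge1$ be integers.*

(i) *For every deterministic linear-span method making at most $TN$ calls, there is a problem in $\mathcal P_N(\rho,R)$ on which*

$$\operatorname{Err}(x)\ge\frac{\rho R}{31}\min\Big\{\frac1{\sqrt T},\frac{\sqrt N}T\Big\}.$$

(ii) *For every randomized linear-span method making at most $TN$ calls in expectation on each problem, there is a problem in $\mathcal P_N(\rho,R)$ on which*

$$\mathbb E\operatorname{Err}(x)\ge\frac{\rho R}{1800\,T}.$$

*Proof* Put $h=\lfloor N/4\rfloor$, so that $N\le7h$. Fix disjoint sets $I_0,I_1$ of $2h$ blocks each. Let $q_1,\dots,q_m$ be the standard basis of $\mathbb R^m$, and put

$$q_{m+1}=0,\qquad a_l=q_l-q_{l+1},\qquad E_l=\operatorname{span}\{q_1,\dots,q_l\}.$$

Given sets $O_l\subseteq I_{l\bmod2}$, $l=1,\dots,m$, of a common size $n_0$, define

$$A_i=I,\qquad\theta_i=0,\qquad\mathcal X_i=\operatorname{span}\{a_l:i\in O_l\},\qquad b=\epsilon q_1,\qquad\epsilon=\frac R{\sqrt{1+2m/n_0}}.$$

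The point $x_i^*=\frac\epsilon{n_0}\sum_{l:\,i\in O_l}a_l$, with $\lambda^*=0$, shows that this problem lies in $\mathcal P_N(\rho,R)$.

A call projects $v$ onto $\mathcal X_i$, and the vectors spanning $\mathcal X_i$ are mutually orthogonal. Suppose that $v\in E_l$. If $i\notin O_l$, the answer lies in $E_l$ and is determined by $O_1,\dots,O_{l-1}$. If $i\in O_l$, it lies in $E_{l+1}$ and does not depend on the later sets.

Suppose that all answers lie in $E_{m-1}$. Then no output block has a component along $a_m=q_m$, so the coordinates of each $x_i$ sum to zero. The coordinates of $c(x)$ then sum to $-\epsilon$, and

$$\operatorname{Err}(x)\ge\frac{\rho\epsilon}{\sqrt m}=\frac{\rho R}{\sqrt{m(1+2m/n_0)}}.\tag{27}$$

(i) Take $n_0=h$ and $m=7T+1$. Divide the calls into at most $7T$ phases of at most $h$ calls each. In phase $l$, answer using only $O_1,\dots,O_{l-1}$. Then choose $O_l$ among the blocks of $I_{l\bmod2}$ that were not called in that phase. Choose any remaining sets arbitrarily.

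By induction, all queries and answers in phase $l$ lie in $E_l$, so the answers are correct for the final problem. Hence (27) holds. The claim follows from

$$m(1+2m/h)\le8T(1+112T/N)\le904\,T\max\{1,T/N\}.$$

(ii) Take $n_0=1$ and $m=168T+1$, and choose the singletons $O_l$ independently and uniformly. Say that the method starts at level $1$, and moves from level $l$ to level $l+1$ when it calls the block in $O_l$. At level $l$, all known vectors lie in $E_l$.

Condition on the method's own randomness and on $O_1,\dots,O_{l-1}$. Until the first success, the calls at level $l$ follow a sequence that is independent of $O_l$. Thus level $l$ is entered and then left within $h$ calls with probability at most $1/2$. If $Z$ counts the levels $l<m$ for which this happens, then $\mathbb EZ\le84T$.

Reaching level $m$ within $6TN\le42Th$ calls requires $Z\ge126T$, which has probability at most $2/3$. The method makes more than $6TN$ calls with probability at most $1/6$. Hence (27) holds with probability at least $1/6$, and

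$$\mathbb E\operatorname{Err}(x)\ge\frac{\rho R}{6\sqrt3\,m}\ge\frac{\rho R}{1800\,T}.$$

This bound is an average over the sets $O_l$, so it holds for at least one choice of them. □

## 7 Conclusions

In the linear-span model, and for $T\ge N$, no deterministic ordering or correction improves on the worst-case order $\sqrt N\rho R/T$ of parallel splitting. Randomly permuted sweeps, combined with the correction (5)–(6), attain the optimal order $\rho R/T$. After one exact initial sweep, they do so at any fixed relative accuracy in the subproblems. Theorem 4.1 also gives $N$-independent rates for unmodified randomly permuted block minimization with quadratic coupling.

The constants obtained here are large, and we make no claim about practical speed. The methods use a proximal center and, on average, at least two sweeps per multiplier update. Our results therefore do not establish convergence of the uncorrected randomly permuted ADMM. We also do not know whether the optimal order can be attained with exactly one proximal-free sweep per correction.

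## References

1. Gu, G., He, B., Yang, J.: Inexact alternating-direction-based contraction methods for separable linearly constrained convex optimization. J. Optim. Theory Appl. **163**, 105–129 (2014)
2. Gabay, D., Mercier, B.: A dual algorithm for the solution of nonlinear variational problems via finite element approximation. Comput. Math. Appl. **2**, 17–40 (1976)
3. Chen, C., He, B., Ye, Y., Yuan, X.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. **155**, 57–79 (2016)
4. He, B., Tao, M., Xu, M., Yuan, X.: An alternating direction-based contraction method for linearly constrained separable convex programming problems. Optimization **62**, 573–596 (2013)
5. He, B., Yuan, X.: On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. SIAM J. Numer. Anal. **50**, 700–709 (2012)
6. He, B., Tao, M., Yuan, X.: Alternating direction method with Gaussian back substitution for separable convex programming. SIAM J. Optim. **22**, 313–340 (2012)
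7. Sun, R., Ye, Y.: Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. Math. Program. **185**, 487–520 (2021)
8. Xiao, P., Xiao, Z., Sun, R.: Understanding limitation of two symmetrized orders by worst-case complexity. arXiv:1910.04366 (2019)
9. Richtárik, P., Takáč, M.: Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. Math. Program. **144**, 1–38 (2014)
10. Chambolle, A., Ehrhardt, M.J., Richtárik, P., Schönlieb, C.-B.: Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. **28**, 2783–2808 (2018)
11. Alacaoglu, A., Fercoq, O., Cevher, V.: On the convergence of stochastic primal-dual hybrid gradient. SIAM J. Optim. **32**, 1288–1318 (2022)
12. Wright, S.J.: Coordinate descent algorithms. Math. Program. **151**, 3–34 (2015)
13. Sun, R., Luo, Z.-Q., Ye, Y.: On the efficiency of random permutation for ADMM and coordinate descent. Math. Oper. Res. **45**, 233–271 (2020)
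14. Chen, C., Li, M., Liu, X., Ye, Y.: Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. Math. Program. **173**, 37–77 (2019)
15. Lee, C.-P., Wright, S.J.: Random permutations fix a worst case for cyclic coordinate descent. IMA J. Numer. Anal. **39**, 1246–1275 (2019)
16. Kim, D., Lee, J., Yun, C.: Provable benefit of random permutations over uniform sampling in stochastic coordinate descent. In: International Conference on Machine Learning (2025)
17. Oswald, P., Zhou, W.: Random reordering in SOR-type methods. Numer. Math. **135**, 1207–1220 (2017)
18. Cipolla, S., Gondzio, J.: ADMM and inexact ALM: the QP case. ERGO Technical Report 20-007, University of Edinburgh (2020)
19. Rockafellar, R.T.: Augmented Lagrangians and applications of the proximal point algorithm in convex programming. Math. Oper. Res. **1**, 97–116 (1976)
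20. Rhee, C.-H., Glynn, P.W.: Unbiased estimation with square root convergence for SDE models. Oper. Res. **63**, 1026–1043 (2015)
21. Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Stochastic bias-reduced gradient methods. In: Advances in Neural Information Processing Systems (2021)
22. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: RECAPP: crafting a more efficient catalyst for convex optimization. In: International Conference on Machine Learning (2022)
23. Hardt, M., Recht, B., Singer, Y.: Train faster, generalize better: stability of stochastic gradient descent. In: International Conference on Machine Learning (2016)
24. Sherman, U., Koren, T., Mansour, Y.: Optimal rates for random order online optimization. In: Advances in Neural Information Processing Systems (2021)
25. Shamir, O.: Without-replacement sampling for stochastic gradient methods. In: Advances in Neural Information Processing Systems (2016)
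26. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems (2016)
27. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, Oxford (2013)
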